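# Optimality Conditions of Horizon-Independent Order for Generic Discrete Optimal Control Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study time-invariant discrete optimal control problems with $n$ state variables, a running cost, and an arbitrary closed semialgebraic control set. For generic smooth dynamics and cost, we prove that local optimality of every process, for every horizon and every initial state, is equivalent to a condition on derivatives of order at most $n+2$. If both endpoints are fixed, order $2n+2$ suffices for all processes with invertible state Jacobians, including abnormal ones. Both orders are sharp as bounds depending only on $n$, and order two suffices for almost all boundary data. We also obtain growth conditions of horizon-independent order for fixed nonsmooth dynamics with a generic or randomly perturbed running cost.

## 1. INTRODUCTION AND STATEMENT OF THE PROBLEM

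A stationary model in discrete time, whether it comes from sampling a differential equation or from economics, is given by one transition map and one running cost. It is then solved for many horizons and boundary conditions. We ask how many derivatives of the data are needed to recognize the optimal processes in all these problems at once.

Consider the problem

$$
\begin{gathered}
J=\sum_{t=0}^{N}L(x(t),u(t))\to\min,\\
x(t+1)=f(x(t),u(t)),\quad u(t)\in U,\quad t=0,\dots,N,\qquad x(0)=a,
\end{gathered}\tag{1}
$$

where $x(t)\in\mathbb R^n$ and $U\subset\mathbb R^m$. We call (1) the *free-endpoint problem*. Adding the constraint $x(N+1)=b$ gives the *fixed-endpoint problem*. Let $q$ be the dimension of the boundary data, so that $q=n$ in the first case and $q=2n$ in the second.

A process is *admissible* if it satisfies the constraints, and *optimal* if it is a local minimizer among admissible processes. We write $f_x(t)=f_x(\bar x(t),\bar u(t))$, and similarly for other derivatives along a process $(\bar x,\bar u)$. The process is *invertible* if all the matrices $f_x(t)$ are nonsingular, as they always are for a sampled smooth differential equation.

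Mingaleeva and Shvartsman [1] gave a second-order test for processes that the discrete maximum principle cannot exclude. Their test allows general control constraints and needs no smoothness in the control. Second-order conditions for smooth problems can be found in [2, 3]. A second-order test may in turn be inconclusive, which raises the question of whether the sequence of tests ends.

For a single finite-dimensional problem, second-order conditions are generically sufficient as well as necessary. See [4] for nonlinear programming and [5] for semialgebraic problems. These results perturb every variable independently, so in (1) they destroy time invariance. The order $q+2$ obtained below is familiar from the singularities $A_{q+1}$ of $q$-parameter families of unconstrained functions [6]. In continuous time, singular trajectories of generic control-affine systems are known to have minimal order and corank one [7, 8].

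Problem (1) presents three additional difficulties. The set $U$ may be singular, and the endpoint constraint may be degenerate. Moreover, a process may pass through the same point arbitrarily often, and a perturbation of $(f,L)$ acts on all these visits together.

We count degeneracies by the transcendence degree of the Taylor coefficients at the distinct points of a process. Genericity was expressed in such terms by Le Gal [9], and the use of field derivations to estimate transcendence degrees is familiar from Ax [10]. Our critical arcs are modeled on Kuo's criterion for sufficiency of jets [11].

Regard $J$ as a function of $u=(u(0),\dots,u(N))$. Put $E(u)=x(N+1)-b$ in the fixed-endpoint problem, and omit $E$ otherwise. Following Levitin, Milyutin, and Osmolovskii [12], consider the condition

$$
\max\{J(u)-J(\bar u),0\}+|E(u)|\ge c|u-\bar u|^k
\quad\text{for some }c>0\text{ and all }u\in U^{N+1}\text{ near }\bar u. \tag{2}
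$$

It is sufficient for optimality. For smooth data it depends only on the $k$-jets of $(f,L)$ along the process, since $J$ and $E$ can be replaced by their Taylor polynomials of degree $k$.

We say that an admissible process is *decided at order $k$* if either (2) holds, or the process is nonoptimal for all smooth data with the same $k$-jets along it. For such a process, (2) is necessary and sufficient for optimality.

**Example 1.** Let $n=m=1$, $U=\mathbb R$, $f=u$, $L=(x-u^2)^2$, and $a=0$, with a free endpoint. The control $\bar u=0$ is optimal. For $u(t)=\tau^{2^{N-t}}$ we have $J=\tau^{2^{N+2}}$. Thus $\bar u$ is not decided at any order below $2^{N+2}$.

Our main result shows that this dependence on the horizon is exceptional. Spaces of smooth maps carry the Whitney $C^\infty$ topology, in which residual sets are dense.

**Theorem 1.** *Let $U$ be closed and semialgebraic. There is a residual set $\mathcal G$ of pairs $(f,L)\in C^\infty(\mathbb R^{n+m},\mathbb R^{n+1})$ for which the following assertions hold. They apply to all admissible processes of the free-endpoint problem ($q=n$) and to all invertible admissible processes of the fixed-endpoint problem ($q=2n$).*

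*(a) For every horizon and all boundary data, every such process is decided at order $q+2$. In particular, it is optimal if and only if it satisfies (2) with $k=q+2$.*

*(b) For $2\le k\le q+1$, the boundary data for which some such process, of some horizon, is not decided at order $k$ form a set of Hausdorff dimension at most $q+1-k$.*

No convexity, normality, or constraint qualification is assumed. The order is independent of $N$, $m$, and $U$, although the constant and the neighborhood in (2) depend on the process. A fixed smooth terminal cost $\varphi$ may be added: up to a constant, this replaces $L$ by $L+\varphi\circ f-\varphi$, which is a homeomorphism of the space of data.

To compare (b) with [1], consider the free-endpoint problem. Set $H=p^Tf+L$ and

$$
p(t)=H_x(t),\quad \Psi(t)=f_x^T(t)\Psi(t+1)f_x(t)+H_{xx}(t),\quad p(N+1)=0,\quad\Psi(N+1)=0,
$$

where $H$ at step $t$ is evaluated at $p(t+1)$. (Our $p$ has the opposite sign to that in [1]; this is the sign that the recursion for $\Psi$ requires.) Let $y=u-\bar u$, let $\xi(t+1)=f_x(t)\xi(t)+f_u(t)y(t)$ with $\xi(0)=0$, and let $\Delta H(t)$ be the increment of $H$ when $\bar u(t)$ alone is replaced by $u(t)$. By Taylor's formula, condition (2) with $k=2$ becomes

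$$
\sum_{t=0}^N\Big\{\Delta H(t)+\tfrac12\Psi(t+1)[f_u(t)y(t)]^2+\xi^T(t)\big(H_{xu}(t)+f_x^T(t)\Psi(t+1)f_u(t)\big)y(t)\Big\}\ge c|y|^2 .
$$

For a variation at one step the last term vanishes, leaving the increment of $H$ and the quadratic form used in [1]. By (b), for generic data and almost every $a$, the full inequality characterizes optimality for all horizons.

The next result is a discrete counterpart of the corank theorems in [7, 8].

**Theorem 2.** *Let $(f,L)\in\mathcal G$ and $m(N+1)>3n-4$. Along every invertible process, the derivative of the map $u\mapsto x(N+1)$ on $\mathbb R^{m(N+1)}$ has rank at least $n-1$.*

We now keep the dynamics fixed and, as in [1], allow it to be nonsmooth. Replace the conditions $u(t)\in U$ and $x(0)=a$ in (1) by

$$
z(t):=(x(t),u(t))\in C,\qquad (\alpha,x(0),x(N+1))\in\Gamma, \tag{3}
$$

where $\alpha\in\mathbb R^q$ is a parameter and $q\ge0$ is now arbitrary. Consider the growth condition

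$$
J(z)-J(\bar z)\ge c|z-\bar z|^k\quad\text{for some }c>0\text{ and all admissible }z\text{ near }\bar z. \tag{4}
$$

**Theorem 3.** *Let $f$ be continuous and semialgebraic, and let $C$ and $\Gamma$ be closed and semialgebraic. For $L$ in a residual subset of $C^\infty(\mathbb R^{n+m})$ and for all $N$ and $\alpha$, an admissible process is optimal if and only if it satisfies (4) with $k=2q+2$.*

If there is no parameter, semialgebraicity can be dropped at the price of a different notion of genericity.

**Theorem 4.** *Let $q=0$, let $f$ and $L_0$ be continuous, and let $C$ and $\Gamma$ be closed. Set $L(\zeta)=L_0(\zeta)+\sum_\beta\theta_\beta\zeta^\beta/\beta!$, where $\beta$ runs over all multi-indices and the $\theta_\beta$ are independent and uniformly distributed on $[-\varepsilon,\varepsilon]$, $\varepsilon>0$. With probability one, every optimal process of every horizon satisfies (4) with $k=2$.*

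**Example 2.** The orders in Theorems 1(a) and 3 cannot be lowered.

(i) In the free-endpoint problem take $N=0$, $U=\mathbb R$, and $L=u^{n+2}+\sum_{i=1}^n x_iu^i$. The equations $\partial_u^jL(a,u)=0$, $1\le j\le n+1$, have a nondegenerate solution at the origin, so they remain solvable for all nearby data. The resulting process violates (2) with $k=n+1$, but is optimal for the Taylor polynomial of $L$ of degree $n+1$. Hence it is not decided at that order.

(ii) In the fixed-endpoint problem take $N=0$, $u=(w,y)\in U=\mathbb R^n\times\mathbb R$, $f=x+w$, and

$$L=y^{2n+2}+\sum_{i=1}^n(x_iy^i+w_iy^{n+i}).$$

For nearby data, eliminate $w$ from the constraint. As in (i), at some $(a,b,y)$ the first $2n+1$ derivatives of the reduced cost with respect to $y$ vanish, and the next is positive. This invertible process is optimal and violates (2) with $k=2n+1$.

(iii) In Theorem 3 take $x=(x',y)\in\mathbb R^q\times\mathbb R$, $f=(x',-y)$, $C=\{u=0\}$, $N=1$, and the single boundary condition $x'(0)=\alpha$. Then $J$ is even in $y(0)$ for every $L$. If $L$ is close to $y^{2q+2}+\sum_{i=1}^q x_i'y^{2i}$, then for some $\alpha$ the point $y(0)=0$ is a minimizer with growth of order exactly $2q+2$.

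## 2. PROOF OF THE MAIN RESULTS

All coefficient fields below are subfields of $\mathbb R$, and each is tacitly replaced by its algebraic closure in $\mathbb R$. Fix a countable field $\Bbbk$ over which the given semialgebraic sets and maps are defined. The symbol $\operatorname{td}$ denotes transcendence degree over $\Bbbk$.

We use the following standard facts [13, Secs. 2.8, 8.1, and 9.7]. A point of a $j$-dimensional semialgebraic set defined over a field $K$ has transcendence degree at most $j$ over $K$. A nonempty semialgebraic set $X$ satisfies $\dim(\operatorname{cl}X\setminus X)<\dim X$. Every point of $\operatorname{cl}X$ is the initial point of an analytic curve that lies in $X$ for small positive values of the parameter (curve selection).

A closed semialgebraic set defined over $K$ also has a finite partition into semialgebraic manifolds, called *strata*, which are defined over $K$ and have two properties.

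(S1) The normal spaces of a stratum are spanned by the gradients of finitely many polynomials over $K$ that vanish on it.

(S2) If points of a stratum tend to a point $u$, then every limit of normal vectors at these points is normal to the stratum containing $u$. This is Whitney's condition (a).

Let $g\in C^\infty(\mathbb R^d,\mathbb R^l)$, and let $Z=(z_1,\dots,z_s)$ be a tuple of distinct points. Let $K_r$ be the field generated over $\Bbbk$ by their coordinates and by the Taylor coefficients of $g$ of orders $0,\dots,r$ at these points. There are $n_r=sl\binom{d+r}{r}$ such coefficients. Put

$$\delta_r=\operatorname{td}K_r-n_r .$$

Then $\delta_r\le\delta_{r-1}$. The inequality is strict if the coefficients of order $r$ are algebraically dependent over $K_{r-1}$.

**Lemma 1.** *For $g$ in a residual set and all $s$ and $r$, one has $\delta_r\ge0$ for every $Z$. Moreover, the tuples with $\delta_r\le j$ lie in countably many submanifolds of dimension at most $j$.*

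**Proof.** Consider the subsets of the multijet space on which finitely many polynomials over $\Bbbk$ vanish and have independent gradients. They form a countable family of manifolds. By the multijet transversality theorem [14, Ch. II, Theorem 4.13], the multijet maps of a residual set of $g$ are transversal to all of them.

The multijet at $Z$ lies on such a manifold of dimension $\operatorname{td}K_r$. To see this, choose a transcendence basis among its coordinates and use the minimal polynomials of the others. The preimage of this manifold contains $Z$ and has dimension $sd-(sd+n_r-\operatorname{td}K_r)=\delta_r$. ∎

Next, let $X$ be a stratified closed semialgebraic set and let $\bar u\in X$. Let $J$ be a smooth function and $E$ a smooth map, both normalized to vanish at $\bar u$. The map $E$ may be absent.

A *critical arc of order $k\ge2$* consists of a number $\sigma\in\{0,1\}$, a stratum $\Sigma$, and analytic curves

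$$u^\tau=\bar u+\tau^\omega v+O(\tau^{\omega+1}),\quad v\ne0,\quad\omega\ge1,\qquad \eta^\tau,\quad|\eta^\tau|=1,$$

with the following properties. For small $\tau>0$ one has $u^\tau\in\Sigma$. The last component of $\eta^\tau$ vanishes if $\sigma=0$. Finally, $F=(E,\sigma J)$ satisfies

$$
F(u^\tau)=o(\tau^{k\omega}),\qquad \Pi(u^\tau)F'(u^\tau)^T\eta^\tau=o(\tau^{(k-1)\omega}), \tag{5}
$$

where $\Pi(u)$ is the orthogonal projection onto $T_u\Sigma$. This notion depends only on the $k$-jet of $(E,J)$. An arc of order $k$ is also an arc of every order $j$ with $2\le j\le k$.

**Lemma 2.** *If $\bar u$ locally minimizes $J$ on $X\cap\{E=0\}$ and (2) fails on $X$, then there is a critical arc of order $k$.*

**Proof.** There are points $u_i\to\bar u$ in $X$ and positive numbers $\varepsilon_i\to0$ such that $r_i=|u_i-\bar u|>0$ and $J(u_i)^++|E(u_i)|\le\varepsilon_i^2r_i^k$. By optimality, the map

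$$G_i=\big(E,(J+\varepsilon_i^2r_i^k)^+\big)$$

has no zeros on $X$ in a fixed neighborhood of $\bar u$. Let $\hat u_i$ minimize

$$|G_i(u)|+\varepsilon_ir_i^{k-2}|u-u_i|^2$$

over $X\cap\{|u-u_i|\le r_i/2\}$. Comparison with $u_i$ gives

$$|G_i(\hat u_i)|\le2\varepsilon_i^2r_i^k,\qquad |\hat u_i-u_i|^2\le2\varepsilon_ir_i^2.$$

Thus $\hat u_i$ lies inside the ball for large $i$. Put $\eta_i=G_i(\hat u_i)/|G_i(\hat u_i)|$. Fermat's rule on the stratum of $\hat u_i$ yields

$$|\Pi(\hat u_i)(E,J)'(\hat u_i)^T\eta_i|\le\varepsilon_ir_i^{k-1}.$$

Pass to a subsequence along which the stratum $\Sigma$ is fixed, $\eta_i\to\eta^0$, and the last component of $\eta_i$ is always positive or always zero. In the first case $J(\hat u_i)=o(r_i^k)$, and we take $\sigma=1$. In the second we take $\sigma=0$.

Replace $F$ by its Taylor polynomial of degree $k$. Consider the semialgebraic set of triples $(u,\eta,\varepsilon)$ with $u\in\Sigma\setminus\{\bar u\}$, with $\eta$ as in the definition of an arc, and with

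$$|F(u)|\le\varepsilon|u-\bar u|^k,\qquad|\Pi(u)F'(u)^T\eta|\le\varepsilon|u-\bar u|^{k-1}.$$

Its closure contains $(\bar u,\eta^0,0)$, and curve selection gives the arc. ∎

A *derivation* of $\mathbb R$ is an additive map $D:\mathbb R\to\mathbb R$ satisfying the Leibniz rule. A derivation vanishing on a field $K$ can be assigned arbitrary values on numbers that are algebraically independent over $K$. For a polynomial $\Phi$, let $\Phi^D$ be obtained by applying $D$ to its coefficients.

**Lemma 3.** *Given a critical arc of order $j$, let $\Phi(y)$ be the Taylor polynomial of degree $j$ of $F(\bar u+y)$. Suppose that $D$ vanishes on the field of definition of the strata, on the coordinates of $\bar u$, and on the coefficients of $\Phi$ of degree less than $j$. Then $\langle\eta^0,\Phi^D(v)\rangle=0$.*

**Proof.** Extend $D$ coefficientwise to formal Laurent series in $\tau$. The extension is a derivation and does not decrease the order of a series. Put $y^\tau=u^\tau-\bar u$. Then $Dy^\tau=Du^\tau$ has order at least $\omega$. By (5), the series

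$$D(\Phi(y^\tau))=\Phi^D(y^\tau)+\Phi'(y^\tau)Du^\tau \tag{6}$$

has order greater than $j\omega$.

By (S1) and (5),

$$\Phi'(y^\tau)^T\eta^\tau=\sum_i c_i(\tau)\nabla P_i(u^\tau)+\rho(\tau).$$

Here the $P_i$ are polynomials from (S1), the $c_i$ are Laurent series, and the tangential component $\rho$ has order greater than $(j-1)\omega$. Applying $D$ to $P_i(u^\tau)=0$ gives $\langle\nabla P_i(u^\tau),Du^\tau\rangle=0$. Hence $\langle\eta^\tau,\Phi'(y^\tau)Du^\tau\rangle$ has order greater than $j\omega$.

Multiply (6) by $\eta^\tau$. Since $\Phi^D$ is homogeneous of degree $j$, the coefficient of $\tau^{j\omega}$ is $\langle\eta^0,\Phi^D(v)\rangle$, and it must vanish. ∎

We return to problem (1). Stratify $U$, and give $U^{N+1}$ the product stratification. Let $\mathcal G$ be the residual set of Lemma 1 for $g=(f,L)$, and assume that $g\in\mathcal G$.

A process is a walk on a connected directed graph. The vertices are its $\nu$ distinct states. The edges are its $s$ distinct pairs $z_e=(x_e,u_e)$, and the edge $e$ leads from $x_e$ to $x_e^+=f(z_e)$. Let $e(t)$ be the edge traversed at step $t$, and let $\gamma=s-\nu+1$ be the number of independent cycles of the underlying undirected multigraph.

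Write $A_e=f_x(z_e)$ and $B_e=f_u(z_e)$. Let $T_e$ be the tangent space at $u_e$ of its stratum, and put $m_e=\dim T_e$ and $\mu=\sum_em_e$. For the tuple $Z=(z_e)$, the field $K_0$ is generated by the states, the controls, and $s$ values of $L$. Therefore,

$$\delta_0\le n\nu+\mu+s-s(n+1)=n(1-\gamma)+\mu. \tag{7}$$

We shall repeatedly use the following counting rule. Adjoin $c_1$ numbers to $K_0$. Suppose that, over the resulting field, the transcendence degree of the first-order coefficients falls short of their number by at least $c_2$. Then

$$0\le\delta_1\le\delta_0+c_1-c_2. \tag{8}$$

For a nonzero $(\pi,\lambda)\in\mathbb R^n\times\mathbb R$, define

$$p(N+1)=\pi,\qquad\psi(t)=(p(t+1),\lambda),\qquad p(t)=g_x^T(t)\psi(t),\qquad w(t)=g_u^T(t)\psi(t).$$

Thus $w(t)$ is the gradient of $\langle\pi,x(N+1)\rangle+\lambda J$ with respect to $u(t)$. We call $(\pi,\lambda)$ a *multiplier* if $w(t)\perp T_{e(t)}$ for all $t$. It is *abnormal* if $\lambda=0$.

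Suppose that a multiplier exists and that either $\lambda\ne0$ or the process is invertible. Then all $\psi(t)$ are nonzero. Normalize one coordinate of the multiplier to $1$ and adjoin the others. Together with the matrices $g_x(z_e)$, they determine all $\psi(t)$. One traversal of each edge $e$ then gives $m_e$ independent linear equations for $g_u(z_e)$. By (7) and (8),

$$
0\le\delta_1\le n(1-\gamma)+c_1,\qquad
c_1=\begin{cases}0&\text{if }\pi=0,\\ n-1&\text{if }\lambda=0,\\ n&\text{otherwise.}\end{cases}\tag{9}
$$

**Lemma 4.** *Let an invertible process have an abnormal multiplier and traverse an edge $e$ exactly $j\ge2$ times.*

*(a) The graph has exactly one cycle, which is directed and contains $e$. The process stays on it during one time interval and visits every other vertex once.*

*(b) Suppose that $m_e\ge1$, and let $Q\ne0$ be a linear space whose nonzero elements are abnormal multipliers. Then either the vectors $p(t+1)$, $e(t)=e$, arising from $Q$ span a space of dimension at least $\dim Q+j-1$, or $\dim Q=1$ and the line $\mathbb Rp(t)$ depends only on the vertex $\bar x(t)$.*

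**Proof.** By (9), $\gamma\le1$. The repeated edge gives a directed cycle, so $\gamma=1$. Every edge outside the cycle is a bridge, and the walk cannot return after crossing it. This proves (a).

Let $\ell$ be the length of the cycle. Let $M$ be the product of the transposed state Jacobians around it, so that $p(t+1)=Mp(t+\ell+1)$ for consecutive traversals $t$ and $t+\ell$ of $e$. Identify $Q$ with the space of values of $p(t+1)$ at the last traversal, and put

$$Q_i=Q+MQ+\dots+M^{i-1}Q.$$

If $Q_1\subsetneq\dots\subsetneq Q_j$, the first alternative in (b) holds.

Otherwise $Q_{j-1}$ is invariant under $M$. Transport it backward around the cycle. We obtain spaces $P_x$ of a common dimension $\rho$ at its vertices, and every edge $e'$ of the cycle satisfies

$$A_{e'}^TP_{x_{e'}^+}=P_{x_{e'}},\qquad B_{e'}^TP_{x_{e'}^+}\perp T_{e'}.$$

The second relation holds because each of the last $j-1$ traversals of $e$ completes a full turn.

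Apply (7) and (8) to the edges of the cycle alone, and let $\mu'\ge1$ be the sum of their numbers $m_{e'}$. Adjoining the spaces $P_x$ costs $c_1=\ell\rho(n-\rho)$ numbers. The displayed relations give $c_2=\ell\rho(n-\rho)+\rho\mu'$ independent linear equations. Hence $0\le(1-\rho)\mu'$, so $\rho=1$. By invertibility, $p(t)\in P_{\bar x(t)}$ as long as the process is on the cycle. This gives the second alternative. ∎

**Proof of Theorem 1.** Suppose that a process is not decided at an order $k$ with $2\le k\le q+2$. We shall prove that

$$\delta_k\le q+1-k. \tag{10}$$

By Lemma 1, this is impossible for $k=q+2$, which gives (a). It also gives (b), because there are countably many possible walks, and for each of them the boundary data are smooth functions of $Z$.

The process violates (2) and is optimal for some data with the same $k$-jets. By Lemma 2, it has a critical arc of order $k$ in a stratum $\Sigma=\prod_t\Sigma_t$. Write $\eta^0=(\pi,\lambda)$, where $\pi=0$ in the free-endpoint problem.

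By (5), the pair $(\bar u(t),w(t))$ lies in the closure of the normal bundle of $\Sigma_t$. By (S2), $(\pi,\lambda)$ is a multiplier. The normal bundle is a semialgebraic set of dimension $m$, so for any scaling of the multiplier,

$$\operatorname{td}(\bar u(t),w(t))\le m-1\quad\text{if }\bar u(t)\notin\Sigma_t. \tag{11}$$

Inequality (9) gives $\delta_1\le q-n\gamma$.

Let $2\le j\le k$, and let $h_e:\mathbb R^m\to\mathbb R^{n+1}$ be homogeneous polynomial maps of degree $j$. We claim that

$$\sum_t\langle\psi(t),h_{e(t)}(v(t))\rangle\ne0\quad\Longrightarrow\quad\delta_j\le\delta_{j-1}-1. \tag{12}$$

Indeed, suppose that the coefficients of order $j$ are algebraically independent over $K_{j-1}$. Choose a derivation $D$ that vanishes on $K_{j-1}$ and sends the coefficients of order $j$ at $z_e$ to those of $h_e$. Coefficients of monomials involving $x$ are sent to zero.

The coefficients of degree $i$ of $\Phi$ are polynomials over $\mathbb Q$ in those of $g$ of order at most $i$. Hence $\Phi^D$ is the derivative of $\Phi$ with respect to $\theta$ when $g$ is replaced near each $z_e$ by $g+\theta h_e(u-u_e)$. By the adjoint equation,

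$$\langle\eta^0,\Phi^D(y)\rangle=\sum_t\langle\psi(t),h_{e(t)}(y(t))\rangle.$$

Lemma 3 shows that this sum vanishes at $y=v$, which proves (12).

We distinguish three cases.

*Case 1. For every edge $e$, the vectors $\psi(t)$ with $e(t)=e$ and $v(t)\ne0$ are linearly independent.*

Choose $t_0$ with $v(t_0)\ne0$. Choose a vector $\chi$ such that $\langle\psi(t_0),\chi\rangle=1$ and $\chi$ is orthogonal to the other vectors of the family belonging to $e(t_0)$. Put $h_{e(t_0)}(y)=\langle v(t_0),y\rangle^j\chi$, and let the other $h_e$ vanish. Then (12) applies for all $j=2,\dots,k$, and (10) follows.

In the remaining cases, one of these families is dependent. Since $\psi(t)\ne0$, its edge $e$ is traversed more than once. Thus $\gamma\ge1$.

*Case 2. Some family is dependent, and $\lambda\ne0$.*

For even $j$, use $(0,|y|^j)$ on every edge. The sum in (12) equals $\lambda\sum_t|v(t)|^j\ne0$. Therefore,

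$$\delta_k\le q-n-\lfloor k/2\rfloor.$$

For $q=n$ this is impossible. For $q=2n$ it implies (10), since $k\le2n+2$.

*Case 3. Some family is dependent, and $\lambda=0$.*

We show that this case cannot occur. The endpoint is fixed and the process is invertible, so Lemma 4(a) applies. In particular, $\gamma=1$, $s=\nu$, and $\delta_0\le\mu$.

*Step 1: $m_e\ge1$.* Suppose that $m_e=0$. At a traversal of $e$ with $v(t)\ne0$, the stratum $\Sigma_t$ has positive dimension. It therefore does not contain $u_e$, and (11) gives $\operatorname{td}w(t)\le m-1$.

Among these traversals choose a minimal dependent family of vectors $p(t+1)$, say with $i+1$ members. Let $p^*$ be the latest one, and scale the multiplier so that one coordinate of $p^*$ is $1$. With $M$ as in Lemma 4, the dependence has the form $R(M)p^*=0$, where $R$ is a monic polynomial with $i$ further nonzero coefficients. Adjoin these coefficients and $p^*$, so that $c_1=i+n-1$.

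The minimal polynomial of $p^*$ under $M$ divides $R$, so its coefficients lie in the enlarged field. If its degree is $\rho$, then $M$ is determined by $Mp^*,\dots,M^{\rho-1}p^*$ and by its values on $n-\rho$ suitable coordinate vectors. Hence $M$ has transcendence degree at most $n^2-n$ over this field. The matrix $A_e$ is a rational function of $M$ and the other state Jacobians. The state Jacobians therefore contribute at least $n$ to $c_2$.

These matrices and $p^*$ determine all $p(t)$. The matrices $B_{e'}$, $e'\ne e$, contribute $\mu$, as before. The matrix $B_e^T$ sends $i$ independent vectors to vectors of transcendence degree at most $m-1$ each, so it contributes $i$. Now (8) gives

$$0\le\delta_1\le\mu+(i+n-1)-(n+\mu+i)=-1,$$

a contradiction.

*Step 2: the arc lies in the stratum of $\bar u$.* Apply Lemma 4(b) to the line spanned by our multiplier. The dependence excludes the first alternative. Thus $p(t)$ is proportional to a vector $p_{\bar x(t)}$ depending only on the vertex. Normalize one coordinate of each $p_x$ to $1$, scale the multiplier so that $\pi=p_{\bar x(N+1)}$, and adjoin the other coordinates of the $p_x$ to $K_0$. Call the resulting field $K$. Here $c_1=s(n-1)$.

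The first-order coefficients lie in the linear space $\mathcal L$, defined over $K$, given by

$$A_{e'}^Tp_{x_{e'}^+}\in\mathbb Rp_{x_{e'}},\qquad B_{e'}^Tp_{x_{e'}^+}\perp T_{e'}\qquad\text{for all edges }e'. \tag{13}$$

Its codimension is $s(n-1)+\mu$. Thus (8) reads $0\le\delta_1\le\delta_0-\mu\le0$, and all the estimates leading to it are equalities. It follows that

- $\delta_1=0$ and $K\subset K_1$;
- $\operatorname{td}u_{e'}=m_{e'}$ for every edge;
- the first-order coefficients lie in no lower-dimensional semialgebraic subset of $\mathcal L$ defined over $K$.

The last two assertions give $\operatorname{td}(u_{e'},B_{e'}^Tp_{x_{e'}^+})=m$. By (11), $\bar u(t)\in\Sigma_t$ for every $t$.

Put $W=T_{\bar u}\Sigma\cap\ker F'(\bar u)$. Let $\mathcal H$ be the Hessian of $\langle(\pi,0),F\rangle|_\Sigma$ at its critical point $\bar u$. In a chart of $\Sigma$, the first relation in (5) gives $v\in W$. For $y\in W$ we have

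$$F'(u^\tau)y=\tau^\omega F''(\bar u)[v,y]+o(\tau^\omega),$$

so the second relation gives $\mathcal H[v,y]=0$. Consequently,

$$W\ne0,\qquad\det(\mathcal H|_W)=0. \tag{14}$$

*Step 3: relation (14) is impossible.* Define $\kappa_{e'}$ by $A_{e'}^Tp_{x_{e'}^+}=\kappa_{e'}p_{x_{e'}}$, and let $\kappa$ be the product of these numbers around the cycle. Let $i(t)$ be the number of traversals of $e(t)$ after step $t$. We claim that the quadratic form

$$\mathcal B_\kappa[y]^2=\sum_t\kappa^{i(t)}|y(t)|^2$$

is nondegenerate on $W$.

Regard $\kappa$ and $W$ as semialgebraic functions on $\mathcal L$, defined over $K$. For $y\in T_{\bar u}\Sigma$, let

$$\xi(t+1)=A_{e(t)}\xi(t)+B_{e(t)}y(t),\qquad\xi(0)=0.$$

By (13) and induction, $\xi(t)\perp p_{\bar x(t)}$. Adding $\theta p_{x_e^+}p_{x_e}^T$ to $A_e$ therefore keeps the coefficients in $\mathcal L$ and changes neither $\xi$ nor $W$. It changes $\kappa_e$ by $\theta|p_{x_e^+}|^2$.

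For fixed $W$, the determinant of $\mathcal B_\kappa|_W$ is a polynomial in $\kappa$ that is nonzero at $\kappa=1$. Thus, where the other $\kappa_{e'}$ are nonzero, each of these parallel lines in $\mathcal L$ contains only finitely many points of degeneracy. These points form a lower-dimensional semialgebraic set defined over $K$. The claim follows from Step 2.

For each edge $e'$, choose $\chi_{e'}\in\mathbb R^n$ with $\langle\chi_{e'},p(t+1)\rangle=1$ at its last traversal. Adding $\frac\theta2|u-u_{e'}|^2\chi_{e'}$ to $f$ near each $z_{e'}$ changes only the second-order coefficients and replaces $\mathcal H$ by $\mathcal H+\theta\mathcal B_\kappa$. By the claim, the determinant in (14) is a nonzero polynomial in the second-order coefficients. In a basis of $W$ defined over $K_1$, its coefficients lie in $K_1$. Hence $\delta_2\le\delta_1-1=-1$, contrary to Lemma 1.

Case 3 is excluded, and (10) is proved. ∎

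**Proof of Theorem 2.** Use $\mathbb R^m$ as a single stratum, so that $m_e=m$ and $\mu=ms$. If the rank is at most $n-2$, there is a two-dimensional space $Q$ of abnormal multipliers.

Let the edge $e$ be traversed $j_e$ times. The corresponding vectors $p(t+1)$ span a space of dimension at least $j_e+1$. This follows from invertibility if $j_e=1$ and from Lemma 4(b) otherwise. The matrix $B_e^T$ vanishes on this space.

Adjoining $Q$ costs $c_1=2(n-2)$ numbers, and $Q$ and the state Jacobians determine all these spaces. Therefore $c_2\ge m\sum_e(j_e+1)=m(N+1)+ms$. By (7) and (8),

$$0\le n+ms+2(n-2)-m(N+1)-ms=3n-4-m(N+1),$$

contrary to the assumption. ∎

**Proof of Theorem 3.** Sufficiency is clear. Take $g=L$ in the residual set of Lemma 1. Let $\bar z$ be optimal for some $N$ and $\alpha$, and let $Z=(z_e)$ be the tuple of its distinct points. Define $K_r'$ and $\delta_r'$ as before, but over the ground field $\Bbbk(\alpha)$. Then $\delta_r'\ge\delta_r-q\ge-q$.

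The admissible set $X$ is closed, semialgebraic, and defined over $\Bbbk(\alpha)$. So is the set of tuples $(\zeta_e)$ such that $(\zeta_{e(t)})_t\in X$. Stratify the latter set, and let $\mu$ be the dimension of the stratum containing $Z$. Then $\delta_0'\le\mu$.

On this stratum, $Z$ locally minimizes $\sum_ej_eL(\zeta_e)$, where $j_e$ is the number of traversals of $e$. Fermat's rule gives $\mu$ independent linear equations over $K_0'$ for the gradients of $L$. Hence $\delta_1'\le0$.

Suppose that (4) fails for $k=2q+2$. Lemma 2, with $E$ absent, gives a critical arc of that order in $X$. Let $j$ be even, $2\le j\le k$. If the coefficients of order $j$ were algebraically independent over $K_{j-1}'$, we could choose a derivation vanishing on this field with $\Phi^D(y)=\sum_t|y(t)|^j$. This would contradict Lemma 3. Each of the $q+1$ even orders therefore lowers $\delta'$, and $\delta'_{2q+2}\le-q-1$, a contradiction. ∎

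**Proof of Theorem 4.** Fix $N$ and a closed ball with rational center and radius. Let $X$ be the compact set of admissible processes in this ball, assumed nonempty. Every optimal process minimizes $J$ over one of these countably many sets and lies in the interior of the corresponding ball.

Fix the coefficients $\theta_\beta$ with $|\beta|>2N+2$ and absorb their terms into $L_0$. For a polynomial $P$ of degree at most $2N+2$, put

$$J_P(z)=\sum_t(L_0+P)(z(t)),\qquad V(P)=\min_XJ_P.$$

By Fubini's theorem, it suffices to prove that for almost every $P$ all minimizers of $J_P$ have local quadratic growth on $X$. The exceptional sets here are projections of Borel sets and are therefore measurable. The argument below is related to Larman's theorem on the relative boundaries of faces of convex bodies [15].

The function $V$ is finite and concave. By the Alexandrov–Mignot theorem [16, Chs. 12 and 13], at almost every $P$ it is differentiable and its supergradients at $P'$ equal $V'(P)+O(|P'-P|)$. Let $\mathcal D$ be the set of such $P$. For $P\in\mathcal D$, every minimizer $z$ satisfies

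$$V'(P)[R]=\sum_tR(z(t))$$

for all polynomials $R$ of degree at most $2N+2$.

Put $R_P(\zeta)=\prod_e|\zeta-z_e|^2$, where the $z_e$ are the distinct points of a minimizer. Since $V'(P)[R_P]=0$, every other minimizer has its points among the $z_e$. By symmetry, all minimizers have the same set of points. The same reasoning shows that $R_P$ is a function of $V'(P)$, and this function is semialgebraic.

A semialgebraic map is piecewise smooth, and $V'$ is pointwise Lipschitz on $\mathcal D$. Hence $\mathcal D$ is a countable union of measurable sets on each of which $P\mapsto R_P$ is Lipschitz.

Let $\mathcal E\subset\mathcal D$ be the set of $P$ for which some minimizer lacks quadratic growth. If $\mathcal E$ has positive measure, it contains a compact set $\mathcal E_0$ of positive measure on which $P\mapsto R_P$ is Lipschitz. For all small $\tau>0$, the set

$$\mathcal E_\tau=\{P+\tau R_P:P\in\mathcal E_0\}$$

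is a bi-Lipschitz image of $\mathcal E_0$ and so has positive measure.

These sets are pairwise disjoint. Indeed, $P$ and $P+\tau R_P$ have the same minimizers. Thus an equality $P+\tau R_P=P'+\tau'R_{P'}$ with $\tau'>\tau$ would imply that $P$ and $P'$ have the same minimizers and that $P=P'+(\tau'-\tau)R_P$. Near each such minimizer $\bar z$ we would have

$$J_P(z)-J_P(\bar z)\ge(\tau'-\tau)\sum_tR_P(z(t))\ge c|z-\bar z|^2,\qquad z\in X,$$

contrary to $P\in\mathcal E$. A Euclidean space cannot contain uncountably many disjoint measurable sets of positive measure. Therefore $\mathcal E$ has measure zero. ∎
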